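\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The Complexity of Uniquely Solvable Linear Complementarity Problems over Projected Polyhedral Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study linear complementarity problems over a polyhedral cone given by linear inequalities with auxiliary variables. We assume that there is exactly one solution for every right-hand side, which for the orthant is the $P$-matrix property. We prove that computing the solution is complete for the class PromiseUEOPL. Under cryptographic assumptions, no method therefore solves these problems in polynomial time. Hardness also holds, without auxiliary variables, for uniquely solvable affine variational inequalities with bounds and hyperbolic constraints. The case of the orthant remains open.
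\end{abstract}

\section{Introduction}

Let $\K\subset\R^n$ be a closed convex cone with dual cone $\K^*$. Given a matrix $M$ and a vector $q$, the linear complementarity problem (LCP) over $\K$ asks for a point $z$ such that
\begin{equation}\label{lcp}
z\in\K,\quad Mz+q\in\K^*\quad{\rm and}\quad z^{\top}(Mz+q)=0.
\end{equation}
It is the conic case of the affine variational inequality ${\rm AVI}(K,M,q)$ over a closed convex set $K$: find $z\in K$ with $(Mz+q)^{\top}(z'-z)\geq0$ for all $z'\in K$. We refer to \cite{FP} for applications and methods.

Smoothing methods replace the complementarity of two numbers $s,t$ by a smooth equation. Haddou and Maheux \cite{HM} use $\theta(s/r)+\theta(t/r)=1$, for instance with $\theta^{(1)}(t)=t/(1+t)$. They prove convergence for $P_0$-functions with a nonempty compact solution set. As in \cite{GT}, monotonicity is replaced by a uniqueness property, which provides a path to follow but no bound on the work. Polynomial bounds are known for monotone problems \cite{KMNY}, and recently for a smoothing method in conic programming \cite{DDLZ}. We ask whether uniqueness alone makes the problem tractable, at least when all the data are linear.

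We make two assumptions. The first one describes the cone:
$$
\K=\{z:\ Az+A'w\geq0\ \hbox{for some }w\},\quad\hbox{and $A,A',M,q$ are rational.}\leqno{(H0)}
$$
By duality, (\ref{lcp}) is then the ordinary mixed complementarity system
$$
Mz+q=A^{\top}y,\quad A'^{\top}y=0,\quad y\geq0,\quad Az+A'w\geq0,\quad y^{\top}(Az+A'w)=0 .
$$
The second assumption is unique solvability:
$$
\hbox{(\ref{lcp}) has exactly one solution $z$ when $q$ is replaced by any $q'\in\R^n$.}\leqno{(H1)}
$$
For $\K=\R^n_+$, $(H1)$ means that $M$ is a $P$-matrix \cite{STW}.

We compare (\ref{lcp}) with the \emph{line problem}, also called Sink-of-Verifiable-Line \cite{BPR}. Its data are an integer $T=2^d-1$ with $d\geq1$, a string $v_0\in\{0,1\}^p$ and two Boolean circuits $S,V$. Put $v_{t+1}=S(t,v_t)$. It is promised that
\begin{equation}\label{promise}
V(t,v)=1\iff v=v_t\qquad(0\leq t\leq T),
\end{equation}
and one must find $v_T$. This problem is complete for the class PromiseUEOPL of Fearnley, Gordon, Mehta and Savani (see \cite[Section 3]{FGMS}, which builds on \cite{BPR,HY}). It has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{BPR}.

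The $P$-matrix LCP belongs to this class, and is conjectured to be hard for it \cite[Conjecture 3]{FGMS}. The complete problem found in \cite{FGMS} is a discrete contraction problem given by circuits. Cryptographic hardness was recently proved for Tarski fixed points \cite{BFHS}. We know of no such result for an affine problem satisfying $(H1)$.

We prove that, under $(H0)$ and $(H1)$, solving (\ref{lcp}) is PromiseUEOPL-complete (Theorem \ref{main}). Thus the promise form of the conjecture becomes true when the orthant is replaced by a cone as in $(H0)$. We also prove hardness for uniquely solvable AVIs whose set is defined, without auxiliary variables, by bounds and by constraints $\theta^{(1)}(s)+\theta^{(1)}(t)\geq1$ with $s,t$ affine (Theorem \ref{hyper}).

Two facts about determinants will be needed. For a subspace $X$ with orthogonal projector $\Pi_X$, we denote by $M|_X$ the map $\Pi_XM:X\to X$. Its determinant is $1$ if $X=\{0\}$. The \emph{direction} of a face is the linear space parallel to its affine hull. The first fact is Robinson's theorem \cite{Rob}.

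\begin{lem}\label{robinson}
Let $K$ be a nonempty polyhedron. Then ${\rm AVI}(K,M,q')$ has exactly one solution for every $q'$ if and only if the numbers $\det M|_X$, where $X$ runs over the directions of the nonempty faces of $K$, all have the same nonzero sign.
\end{lem}

\begin{lem}\label{expand}
Let $L$ be a matrix, $X$ a subspace and $c_1,\dots,c_N$ vectors. For $Y\subset\{1,\dots,N\}$, let $X_Y=\{\xi\in X:c_j^{\top}\xi=0,\ j\in Y\}$, and let $\Gamma_Y\geq0$ be the Gram determinant of the vectors $\Pi_Xc_j$, $j\in Y$. Then
$$
\det\Big(L+\sum_js_jc_jc_j^{\top}\Big)\Big|_X=\sum_Y\Big(\prod_{j\in Y}s_j\Big)\,\Gamma_Y\,\det L|_{X_Y}.
$$
\end{lem}

\begin{proof}
The left-hand side is affine in each $s_j$. So the coefficient of $\prod_{j\in Y}s_j$ is that of $s^{|Y|}$ in $\det(L+s\sum_{j\in Y}c_jc_j^{\top})|_X$. Compute the latter in an orthonormal basis of $X$ which extends one of $X_Y$.
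\end{proof}

\begin{rem}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm. A \emph{constant} is a positive number whose logarithm is bounded, in absolute value, by a fixed polynomial in the bit size of the input and of the parameters already chosen. The notation $O(\cdot)$ hides such constants. The words ``large enough'' and ``small enough'' refer to comparison with such a constant, and the parameter in question is taken to be a power of $2$. The number of successive choices is bounded, so all bit sizes remain polynomial.
\end{rem}

Section 2 encodes a line by a polynomial map whose Jacobian has positive leading minors. Section 3 lowers the degree of this map to five. Section 4, the central step, turns it into a uniquely solvable affine problem. The complexity results are proved in Section 5.

\section{The smoothing function and the encoding of a line}

Let $B$ be a box, $N_B$ its normal cone and $f$ a $C^1$ map. For $x\in B$, let $I(x)$ be the set of coordinates which are not at a bound. The \emph{leading minors} of $f$ at $x$ are the leading principal minors of the submatrix of $f'(x)$ indexed by $I(x)$. Positivity of leading principal minors is Samuelson's condition for univalence (see \cite{GN,KS}). We call $x\in B$ an \emph{$\varepsilon$-solution} of $(f,B)$ if
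$$
f(x)+r\in-N_B(x)\quad\hbox{for some $r$ with }|r|\leq\varepsilon .
$$

We shall use a smooth step which is very close to a polynomial.

\begin{lem}\label{step}
Let $a\geq2$ and $D\geq1$ be integers. There are a rational polynomial $\pi$, computable in time polynomial in $a$ and $D$, and a $C^1$ function $\sigma:\R\to[0,1]$, such that $\sigma(t)=0$ for $t\leq0$, $\sigma(t)=1$ for $t\geq1$, and on $[-a,a]$
$$
0\leq\pi\leq1,\quad|\pi'|\leq D,\quad|\pi''|\leq D^2,\quad
|\sigma-\pi|+|\sigma'-\pi'|\leq16aDe^{-D/(64a^2)}.
$$
\end{lem}

\begin{proof}
Let $k(s)=(1-(s-\frac12)^2/(4a^2))^D$ and $\pi(t)=\int_{-a}^tk\big/\int_{-a}^ak$. On $[-a,a]$ we have $0\leq k\leq1$ and $|k'|\leq D$. The denominator is at least $1/D$, because $k\geq\frac12$ when $|s-\frac12|\leq1/D$. This gives the first three bounds.

Put $\delta=2aDe^{-D/(64a^2)}$. Then $\pi,\pi'\leq\delta$ on $[-a,\frac14]$ and $1-\pi,\pi'\leq\delta$ on $[\frac34,a]$. Let $b$ be a nondecreasing $C^1$ function, equal to $0$ for $t\leq0$ and to $1$ for $t\geq\frac14$, with $b'\leq6$. Take $\sigma=b\pi$ for $t\leq\frac12$, and $1-\sigma(t)=b(1-t)(1-\pi(t))$ for $t\geq\frac12$.
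\end{proof}

Fix an instance of the line problem and let $m=20d$. We keep one checkpoint of the line for each binary digit of the time. This idea comes from Bennett's pebble game \cite{Ben}, and discrete forms of it are used in \cite{BPR,HY,FGMS}.

The unknown $x$ lies in $B_0=[-1,2]^{n_0}$. It consists of one coordinate for each AND gate of a circuit defined below, in topological order, followed by the \emph{registers} $X_0,\dots,X_{d-1}\in\R^p$. We write $k\prec l$ if the coordinate $k$ precedes the register $X_l$.

Each wire of the circuit is a $C^1$ function of $x$ with values in $[0,1]$. The input wires are the constants $0,1$ and the functions $\sigma(mX_{l,i}-k)$, for integers $-m\leq k\leq2m$. The negation of a wire $w$ is $1-w$. An AND gate with coordinate $x_k$ and input wires $w,w'$ has the output wire $\sigma(3x_k-1)$ and the \emph{residual}
$$
z_k=x_k-ww'.
$$
OR gates are written with AND and negation. If all these residuals are at most $\frac13$ in absolute value, then an AND gate returns $0$ as soon as one input is $0$, and returns $1$ if both inputs are $1$. We assume this in the following description.

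Let $\rd(X_l)$ be the vector of the wires $\sigma(mX_{l,i}-m/2)$. If $X_l$ is within $\frac14$ of a point of $\{0,1\}^p$ in the maximum norm, then $\rd(X_l)$ is that point. For $1\leq k\leq3d+1$, set
$$
N_{l,k}=\bigwedge_{i=1}^p\ \bigvee_{a\in\{0,1\}}\Big(\sigma(mX_{l,i}-am+k+1)\wedge\neg\,\sigma(mX_{l,i}-am-k)\Big).
$$
This wire is $1$ if the distance from $X_l$ to $\{0,1\}^p$ in the maximum norm is at most $k/m$, and $0$ if it is at least $(k+1)/m$. For $l=d-1,\dots,0$, define
$$
t_l=\sum_{j>l}2^js_j,\qquad P_{l,k}=N_{l,k}\wedge V\big(t_l+2^l,\rd(X_l)\big),\qquad s_l=P_{l,2d},
$$
where $t_l$ is represented by its digits $s_j$. When the $s_j$ with $j>l$ are Boolean, the \emph{target} of $X_l$ is $v_{t_l+2^l}$, and we put $r_l=m\|X_l-v_{t_l+2^l}\|_\infty$. Since $(3d+2)/m\leq\frac14$, the promise (\ref{promise}) then gives
\begin{equation}\label{test}
P_{l,k}=1\ \hbox{ if }r_l\leq k,\qquad P_{l,k}=0\ \hbox{ if }r_l\geq k+1.
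\end{equation}
The circuit finally computes the wires $\beta_l$ and the vectors of wires $b_l$ given by
\begin{align*}
\beta_l&=\bigwedge_{j>l}\big(P_{j,2d-l-1}\vee\neg P_{j,2d+l+1}\big),\\
b_l&=\big(S(t_l+2^l-1,w_l)\wedge\neg P_{l,3d}\big)\vee\big(\rd(X_l)\wedge P_{l,3d+1}\big).
\end{align*}
Here $w_l=\rd(X_0)$ for $l\geq1$. The vector $w_0$ is $\rd(X_j)$ for the least $j\geq1$ with $s_j=1$, or $v_0$ if there is no such $j$. It is computed as the OR of these alternatives, each in conjunction with its condition. Note that the subcircuit computing $\beta_l$ reads only the registers $X_j$ with $j>l$.

We can now define the map, for all $x$. If $x_k=X_{l,i}$, its residual is $z_k=X_{l,i}-\beta_lb_{l,i}$. Let
$$
\chi_l=\prod_{k\prec l}\sigma(d+1-l-m^2z_k)\,\sigma(d+1-l+m^2z_k),
$$
and
$$
y_k=z_k\ \hbox{ for a gate},\qquad y_k=X_{l,i}-\chi_l\beta_lb_{l,i}\ \hbox{ if }x_k=X_{l,i}.
$$
The cutoffs $\chi_l$ are nested:
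\begin{equation}\label{nested}
\chi_l\neq0\ \Longrightarrow\ |z_k|\leq1/m\ \hbox{ for }k\prec l,\quad\hbox{and}\quad\chi_j=1\ \hbox{ for }j<l.
\end{equation}
Moreover, $\chi_l=1$ if $|z_k|\leq1/m^2$ for all $k\prec l$.

\begin{lem}\label{target}
If $\chi_l\beta_l\neq0$, then the $s_j$ with $j>l$ are Boolean and $b_l$ is the target of $X_l$.
\end{lem}

\begin{proof}
We argue by induction on $l$. By (\ref{nested}), the rules for the gates apply. No clause of $\beta_l$ is $0$. Using (\ref{test}) for $j=d-1,\dots,l+1$ in turn, we get
$$
r_j<2d-l\quad\hbox{or}\quad r_j>2d+l+1 .
$$
So $s_j$ is Boolean, and the clause of index $j$ equals $1$ in every $\beta_{l'}$ with $l'<l$.

If $r_l\leq3d$, then $b_l=\rd(X_l)$, which is the target. Assume that $r_l>3d$. We claim that $w_l=v_{t_l+2^l-1}$. For $l=0$ this follows from the definition of $w_0$, since a register with $s_j=1$ rounds to its target. For $l\geq1$, we have $s_l=0$, and the clause of index $l$ equals $1$ in every $\beta_{l'}$ with $l'<l$. Take $j=l-1,\dots,0$ in turn. We have $\beta_j=\chi_j=1$, so $b_j$ is the target of $X_j$ by the induction hypothesis. Then $r_j\leq1$ by (\ref{nested}). Hence $s_j=1$ and all clauses of index $j$ equal $1$, and we can pass to $j-1$. At the end, $\rd(X_0)=v_{t_l+2^l-1}$, as claimed.

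Thus $S(t_l+2^l-1,w_l)$ is the target. If $r_l\geq3d+2$, then $P_{l,3d}=P_{l,3d+1}=0$ and we are done. Otherwise $\rd(X_l)$ is the target too, and at least one of the wires $\neg P_{l,3d}$ and $P_{l,3d+1}$ is $1$. Again $b_l$ is the target.
\end{proof}

\begin{lem}\label{ideal}
All leading minors of $y$ on $B_0$ equal $1$. Every $m^{-2}$-solution of $(y,B_0)$ satisfies $\|X_0-v_T\|_\infty\leq m^{-2}$.
\end{lem}

\begin{proof}
The wires and the cutoffs are $C^1$ functions on $\R^{n_0}$ with values in $[0,1]$. Their differentials therefore vanish wherever they equal $0$ or $1$. By Lemma \ref{target}, $\chi_l\beta_l\,db_{l,i}=0$ everywhere. So the row of $y'$ which belongs to $X_{l,i}$ is
$$
dX_{l,i}-b_{l,i}(\beta_l\,d\chi_l+\chi_l\,d\beta_l).
$$
If $\chi_l=0$, it is $dX_{l,i}$. Suppose that $\chi_l\neq0$. By (\ref{nested}), $dz_k=dy_k$ for $k\prec l$, so $d\chi_l$ is a combination of these earlier rows. The differential of the output wire of a gate is a multiple of $dx_k=dy_k+d(ww')$. By induction along the subcircuit, $d\beta_l$ is a combination of gate rows and of the $dX_{j,i'}$ with $j>l$. Hence, after subtracting rows $k\prec l$, our row becomes $dX_{l,i}$ plus a combination of the $dX_{j,i'}$ with $j>l$.

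When $\chi_l\neq0$, every $k\prec l$ has $|z_k|<1$ and so belongs to $I(x)$. These row operations can therefore be made inside any initial segment of $I(x)$. They give a block triangular matrix whose gate block and register block are triangular with unit diagonal. This proves the first assertion.

We have $y_k\geq1$ if $x_k=2$ and $y_k\leq-1$ if $x_k=-1$. So an $m^{-2}$-solution is interior, and $|y|\leq m^{-2}$ there. By increasing induction on $l$, all $\chi_l$ equal $1$ and $z=y$. By decreasing induction on $l$, Lemma \ref{target} shows that $\beta_l=1$, that $X_l$ is within $m^{-2}$ of its target, and that $s_l=1$. The target of $X_0$ is then $v_T$.
\end{proof}

A \emph{skew program} for a polynomial map $\tilde y$ is a list of relations
\begin{equation}\label{skew}
g_0=1,\qquad g_k=x_{i_k}\,\ell_k(g_0,\dots,g_{k-1})\quad(1\leq k\leq\nu),\qquad\tilde y(x)=\ell(g_0,\dots,g_\nu),
\end{equation}
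where the $\ell_k$ are rational linear forms and $\ell$ is a rational linear map.

\begin{prop}\label{poly}
One can compute in polynomial time a skew program for a map $\tilde y$ whose leading minors on $B_0$ are at least $\frac34$, and such that every $\frac12m^{-2}$-solution of $(\tilde y,B_0)$ satisfies $\|X_0-v_T\|_\infty\leq m^{-2}$.
\end{prop}

\begin{proof}
Take $a=3m^2$ in Lemma \ref{step}, and replace $\sigma$ by $\pi$ in the definition of $y$. On $B_0$, all arguments stay in $[-a,a]$. The formula has only two layers of step functions, and its products have polynomially many factors, all in $[0,1]$. So there is a polynomial $L$ in $m,n_0,D$ such that the entries of both Jacobians are at most $L$, and the $C^1$ distance between $y$ and $\tilde y$ on $B_0$ is at most $Le^{-D/(64a^2)}$. Corresponding minors differ by at most $(n_0L)^{n_0+1}e^{-D/(64a^2)}$. A polynomially large $D$ makes this at most $\frac14$, and also gives $|y-\tilde y|\leq\frac12m^{-2}$. Both properties now follow from Lemma \ref{ideal}.

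Each factor of $\chi_l\beta_lb_{l,i}$ has become a polynomial of degree $O(D^2)$ in at most three variables, so it can be expanded in polynomial time. To multiply a value already computed by such a factor, multiply it by each monomial, one variable at a time, and take a linear combination. This gives (\ref{skew}).
\end{proof}

\section{Reduction of the degree}

We turn the intermediate values of (\ref{skew}) into unknowns. Their equations may then be violated, so we add a term which dominates the Jacobian when this happens. The graded diagonal scaling below is the classical device of Fisher and Fuller \cite{FF}.

\begin{prop}\label{quintic}
From an instance of the line problem, one can compute in polynomial time a rational box $B$, a rational polynomial map $f$ of degree at most five and a rational $\varepsilon_0>0$ such that:
\begin{enumerate}
\item the leading minors of $f$ on $B$ are at least $\frac12$;
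\item at every $\varepsilon_0$-solution of $(f,B)$, the block $X_0$ satisfies $\|X_0-v_T\|_\infty\leq\frac18$.
\end{enumerate}
\end{prop}

\begin{proof}
Let the integer $H\geq1$ bound the sum of the absolute values of the coefficients of each $\ell_k$, and let $R=64n_0H$. The unknowns are $(g_1,\dots,g_\nu,x)$, in this order, and
$$
B=\prod_{k=1}^{\nu}[-R^k,R^k]\times B_0 .
$$
Put $\rho_k=g_k-x_{i_k}\ell_k(g)$, with $g_0=1$, and
$$
f(g,x)=\big(\rho,\ \ell(g)+\kappa|\rho|^2\Delta x\big),\qquad\Delta=\diag(\lambda,\lambda^2,\dots,\lambda^{n_0}).
$$
The parameters $\lambda,\kappa\geq1$ are chosen below. On $B$ we have $|\ell_k(g)|\leq HR^{k-1}$, so
\begin{equation}\label{outward}
g_k=\pm R^k\ \Longrightarrow\ \pm\rho_k\geq R^k/2 .
\end{equation}

The block $\partial\rho/\partial g$ is unit lower triangular. It is thus enough to consider the Schur complement of its part indexed by the free $g_k$. Define row vectors by $\dot g_0=0$ and
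$$
h_k=\ell_k(g)\,dx_{i_k}+x_{i_k}\ell_k(\dot g),\qquad
(\dot g_k,\dot\rho_k)=\begin{cases}(h_k,0)&\hbox{if }|g_k|<R^k,\\(0,-h_k)&\hbox{if }|g_k|=R^k.\end{cases}
$$
The Schur complement is the submatrix, indexed by the free coordinates of $x$, of
$$
\Sigma=\ell(\dot g)+\kappa\Delta\Big(|\rho|^2I+2x\sum_k\rho_k\dot\rho_k\Big).
$$
Since $R\geq4H$, induction gives $|h_k|\leq2HR^{k-1}$. So $\ell(\dot g)=O(1)$, and $|\dot\rho_k|\leq(4H/R)|\rho_k|$ by (\ref{outward}). Consequently,
\begin{equation}\label{quarter}
\Big|2x\sum_k\rho_k\dot\rho_k\Big|\leq\frac{16\sqrt{n_0}\,H}{R}|\rho|^2\leq\frac14|\rho|^2 .
\end{equation}

If $|\rho|<1$, all the $g_k$ are free. Comparing the recurrences for $g$ and $\dot g$ with (\ref{skew}) and its derivative, we then get
\begin{equation}\label{close}
\ell(g)=\tilde y(x)+O(|\rho|),\qquad\ell(\dot g)=\tilde y'(x)+O(|\rho|).
\end{equation}
Choose $\rho_0<1$ so small that, for $|\rho|<\rho_0$, the leading minors of $\ell(\dot g)$ on the free coordinates are at least $\frac12$.

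First case: $|\rho|<\rho_0$. Then $\Sigma=\ell(\dot g)+s\Delta$ with $s\geq0$. Expand a leading minor in powers of $s$. The coefficient of $s^j$ is a sum, over sets of $j$ indices, of the product of the corresponding entries of $\Delta$ and the complementary principal minor of $\ell(\dot g)$. For the last $j$ indices, this minor is at least $\frac12$, and the product exceeds every other one by a factor of at least $\lambda$. For $\lambda$ large enough, all coefficients are therefore positive. The constant term is at least $\frac12$.

Second case: $|\rho|\geq\rho_0$. Choose $\kappa$ with $\kappa\rho_0^2\geq2$ and $\kappa\rho_0^2\geq4|\ell(\dot g)|$ on $B$. By (\ref{quarter}), $\Sigma=\kappa|\rho|^2\Delta(I+E)$ with $|E|\leq\frac12$. A principal minor of order $j$ of $I+E$ is at least $2^{-j}$, so those of $\Sigma$ are at least $1$. This proves the first assertion.

Let $\varepsilon_0<1$. By (\ref{outward}), all the $g_k$ are free at an $\varepsilon_0$-solution, so $|\rho|\leq\varepsilon_0$. By (\ref{close}), $x$ is an $O(\varepsilon_0)$-solution of $(\tilde y,B_0)$. For $\varepsilon_0$ small enough, Proposition \ref{poly} gives the second assertion.
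\end{proof}

\section{The affine problem: uniqueness and error estimate}

Let $f$, $B\subset\R^n$ and $\varepsilon_0$ be given by Proposition \ref{quintic}. From now on, $x$ denotes the whole unknown of $f$.

We shall move the nonlinearity of $f$ into convex constraints $u_j\geq\phi(\tau c_j^{\top}x)$. When all of them are active, $f(x)$ is nearly a linear function of $u$. But Lemma \ref{robinson} involves every face, and two other situations occur. At a corner of $\phi$, the form $c_j^{\top}x$ is fixed. We arrange that each corner nearly fixes the last coordinate of $x$ which is still free. When a constraint is inactive, $u$ no longer represents $f(x)$. We arrange that each inactive constraint nearly removes the last remaining component of $f$. In both situations only leading minors matter.

\begin{lem}\label{flag}
Let $0<a_1<\dots<a_h$ and $N$ be polynomially bounded integers, and let $Z\subset\{1,\dots,N\}$ have $k\leq h$ elements. For $\Lambda\geq1$, the vectors $((\Lambda j)^{a_1},\dots,(\Lambda j)^{a_h})$, $j\in Z$, are independent. The orthogonal projector on their span differs by $O(1/\Lambda)$ from the projector on the last $k$ coordinates, with a constant independent of $\Lambda$.
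\end{lem}

\begin{proof}
Write the first $h-k$ and the last $k$ rows of the matrix of these vectors as $D_1V_1$ and $D_2V_2$, where the diagonal matrices $D_1,D_2$ contain the powers of $\Lambda$. The integer matrix $V_2$ is nonsingular by Descartes' rule of signs. The span is the graph of $D_1V_1V_2^{-1}D_2^{-1}=O(1/\Lambda)$.
\end{proof}

Choose integers $0<a_1<\dots<a_n$ such that the numbers $\alpha\cdot a$ are distinct for multi-indices $\alpha$ of length $|\alpha|\leq5$. They can be found greedily and are polynomially bounded, since each new one must avoid at most $5n^{10}$ values. Put $N=6a_n+n+2$. For $1\leq j\leq N$ and $1\leq l\leq n$, let
$$
c_j=\big((\Lambda j)^{a_1},\dots,(\Lambda j)^{a_n}\big)^{\top},\qquad
G_{lj}=(-1)^j\binom{N-1}{j-1}(\Lambda'j)^l .
$$
Let $C$ be the matrix with rows $c_j^{\top}$. The parameters will be chosen in the order $\Lambda,\eta,\Lambda',\gamma,\tau$.

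For $x\in B$ and $Z\subset\{1,\dots,N\}$, let $X_Z$ be the space of vectors supported by $I(x)$ and orthogonal to the $c_j$, $j\in Z$. Let $\Pi_k$ be the projector of $\R^n$ on the first $k$ coordinates.

\begin{lem}\label{reduced}
For $\Lambda$ large enough and any fixed $\eta\in(0,1]$, there is a constant $\mu$ such that all singular values of
$$
\big(s\,\Pi_kf'(x)+\eta\,C^{\top}C\big)\big|_{X_Z}
$$
are at least $\mu$, for all $x\in B$, $s\in[0,1]$, $0\leq k\leq n$ and all $Z$.
\end{lem}

\begin{proof}
We first show that $\det(\Pi_kf'(x))|_{X_Z}\geq0$ for every $Z$. Let $h=\dim X_Z>0$. If fewer than $h$ elements of $I(x)$ are at most $k$, the map has rank less than $h$ and the determinant is zero. Otherwise, apply Lemma \ref{flag} to the coordinates in $I(x)$. The projector on $X_Z$ is within $O(1/\Lambda)$ of the projector on the first $h$ of these coordinates. So the determinant is within $O(1/\Lambda)$ of a leading minor of $f$, and it is positive for $\Lambda$ large enough.

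Now expand the determinant of the map in the statement by Lemma \ref{expand}. All terms are nonnegative. Those whose subspace is $\{0\}$ add up to $\det(\eta C^{\top}C)|_{X_Z}$. This is bounded below by a constant, since $C^{\top}C$ is a positive definite integer matrix. As the norm of the map is bounded above by a constant, the result follows.
\end{proof}

Fix $\Lambda$, and then $\eta$ such that $|\eta C^{\top}Cx|\leq\varepsilon_0/2$ on $B$. For $E\subset\{1,\dots,N\}$, let $G_E$ be formed by the columns of $G$ indexed by $E$, and let $\Pi^E$ be the orthogonal projector on $\ker G_E^{\top}$. By Lemma \ref{flag}, $G_E$ has full rank, and we can fix $\Lambda'$ such that, for all $E$ and $x\in B$,
\begin{equation}\label{erasure}
\big|(\Pi^E-\Pi_k)f'(x)\big|\leq\mu/2,\qquad k=\max(n-|E|,0).
\end{equation}
Fix $\gamma\geq\max_B|G^{\top}f|$. In the rest of this section, constants do not depend on $\tau$. We take $\tau$ small enough, and in particular $|\tau c_j^{\top}x|\leq\frac14$ on $B$.

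Let $U_h(x)\in\R^N$ have the components
$$
\sum_{k=0}^h(\tau c_j^{\top}x)^k=\sum_{|\alpha|\leq h}\frac{|\alpha|!}{\alpha!}\,\tau^{|\alpha|}\Lambda^{\alpha\cdot a}x^{\alpha}\,j^{\alpha\cdot a}.
$$
This is a polynomial in $j$ of degree at most $ha_n$. For $h=5$ its exponents are distinct, so interpolation expresses every monomial $x^\alpha$ of degree at most five as a linear form in $U_5(x)$. Moreover, a finite difference of order $N-1$ annihilates polynomials of degree at most $6a_n+n$. (In other words, $G$ is a parity check of Reed--Solomon type.) We can thus compute a rational matrix $Q$ such that
\begin{equation}\label{identities}
QU_5(x)=f(x),\qquad Q=O(\tau^{-5}),\qquad GU_6(x)=0 .
\end{equation}

Let $\phi_0(t)=1/(1-t)$. We say that $\phi$ is \emph{admissible} if it is convex on $[-\frac12,\frac12]$ and $|\phi-\phi_0|\leq\tau^{12}$ there. We then put
$$
u_j(x)=\phi(\tau c_j^{\top}x),\qquad K_\phi=\{(x,u)\in B\times\R^N:\ u\geq u(x)\}.
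$$

\noindent{\bf Two examples}:
\begin{enumerate}
\item The hyperbola $\phi=\phi_0$. The constraints read $u_j(1-\tau c_j^{\top}x)\geq1$, that is,
$$
\theta^{(1)}(u_j)+\theta^{(1)}(1-\tau c_j^{\top}x)\geq1,\qquad u_j\geq0 .
$$
\item A polygon with a short description, obtained by folding as in \cite{BN,Yar}. On $[0,1]$, let
$$
\psi_0(s)=s,\qquad\psi_b(s)=s-\tfrac14+\tfrac14\psi_{b-1}(|2s-1|).
$$
By induction, $|\psi_b(s)-s^2|\leq4^{-b-1}$, and the slopes of $\psi_b$ lie in $[0,2]$. With $v=1-t$, let $\phi(t)=4v\,\psi_b(1/(2v))$. Since the $\psi_k$ are nondecreasing, $u\geq\phi(t)$ holds if and only if there are $w_0,\dots,w_b$ with
\begin{gather*}
w_0=\tfrac12,\qquad|2w_{k-1}-v|\leq w_k\leq v\quad(1\leq k\leq b),\\
u\geq4\Big(\sum_{k<b}4^{-k}\big(w_k-\tfrac v4\big)+4^{-b}w_b\Big).
\end{gather*}
So $\phi$ is convex and piecewise affine. It is admissible for some $b$ of order $\log(1/\tau)$, and $K_\phi$ is then the projection of a polyhedron of polynomial size.
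\end{enumerate}

Let $\phi$ be admissible. Comparing a subgradient with difference quotients of step $\tau^6$, we see that $\partial\phi(t)$ is within $O(\tau^6)$ of $\phi_0'(t)$ for $|t|\leq\frac14$. Given $x\in B$ and any $p_j\in\partial\phi(\tau c_j^{\top}x)$, put $P=\tau\diag(p)\,C$. For $h=5,6$ we have $u(x)=U_h(x)+O(\tau^{h+1})$ and $P=U_h'(x)+O(\tau^{h+1})$. By (\ref{identities}),
\begin{equation}\label{approx}
\begin{gathered}
Qu(x)=f(x)+O(\tau),\qquad Gu(x)=O(\tau^7),\\
QP=f'(x)+O(\tau),\qquad GP=O(\tau^7),\qquad P=O(\tau).
\end{gathered}
\end{equation}
Our affine map, which does not depend on $\phi$, is
\begin{equation}\label{affine}
M\begin{pmatrix}x\\u\end{pmatrix}+q=\begin{pmatrix}o+\eta\,C^{\top}Cx\\G^{\top}o+u+\gamma\mathbf1\end{pmatrix},
\qquad o=(Q+\tau^{-6}G)u .
\end{equation}

\begin{Th}\label{coherent}
For $\tau$ small enough and every admissible piecewise affine $\phi$, we have $\det M|_{\mathcal T}>0$ for the direction $\mathcal T$ of every nonempty face of $K_\phi$. Hence ${\rm AVI}(K_\phi,M,q')$ has exactly one solution for every $q'$.
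\end{Th}

\begin{proof}
Let $(x,u)$ be in the relative interior of the face and $J=f'(x)$. Let $E=\{j:u_j>u_j(x)\}$, and let $Z$ be the set of $j\notin E$ such that $\phi$ has a corner at $\tau c_j^{\top}x$. With any choice of the subgradients in $P$,
$$
\mathcal T=\{(\xi,P\xi+\zeta):\ \xi\in X_Z,\ \zeta\in\R^E\}.
$$
For $s\in[0,1]$, define
$$
M_s\begin{pmatrix}\xi\\v\end{pmatrix}=\begin{pmatrix}s\,\omega+\eta\,C^{\top}C\xi\\G^{\top}\omega+v\end{pmatrix},
\qquad\omega=(sQ+\tau^{-6}G)v .
$$
Then $M_1=M$ and $M_0$ is positive definite. By continuity, it suffices to prove that $M_s|_{\mathcal T}$ is injective for each $s$.

Let $(\xi,v)$, with $v=P\xi+\zeta$, be in its kernel. Put $\tilde G=G_E+s\tau^6Q_E=G_E+O(\tau)$. From (\ref{approx}), and from the orthogonality of $M_s(\xi,v)$ to $\{0\}\times\R^E$, we get
\begin{align}
\omega&=sJ\xi+\tau^{-6}\tilde G\zeta+O(\tau|\xi|),\label{e1}\\
G_E^{\top}\omega+\zeta&=O(\tau|\xi|).\label{e2}
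\end{align}
We claim that
\begin{equation}\label{e3}
\omega=s\,\Pi^EJ\xi+O(\tau|\xi|),\qquad\zeta=O(\tau|\xi|).
\end{equation}

First case: $|E|\leq n$. Substituting (\ref{e1}) in (\ref{e2}) gives
$$
(G_E^{\top}\tilde G+\tau^6I)\,\tau^{-6}\zeta=-s\,G_E^{\top}J\xi+O(\tau|\xi|).
$$
The integer matrix $G_E^{\top}G_E$ is nonsingular, so its inverse is $O(1)$. Therefore
$$
\tau^{-6}\zeta=-s(G_E^{\top}G_E)^{-1}G_E^{\top}J\xi+O(\tau|\xi|),
$$
and (\ref{e3}) follows from (\ref{e1}).

Second case: $|E|>n$. Substituting (\ref{e2}) in (\ref{e1}) and multiplying by $\tau^6$ gives
$$
(\tilde GG_E^{\top}+\tau^6I)\,\omega=O(\tau|\xi|).
$$
Now $G_EG_E^{\top}$ is a nonsingular integer matrix. So $\omega$, and then $\zeta$, are $O(\tau|\xi|)$. Since $\Pi^E=0$, this is (\ref{e3}).

Finally, $M_s(\xi,v)$ is orthogonal to $(\xi',P\xi')$ for every $\xi'\in X_Z$, so
$$
\xi'^{\top}(s\,\omega+\eta\,C^{\top}C\xi)=-(P\xi')^{\top}(G^{\top}\omega+v)=O(\tau|\xi||\xi'|).
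$$
By (\ref{e3}) and (\ref{erasure}), with $k=\max(n-|E|,0)$,
$$
\big|\xi'^{\top}(s^2\,\Pi_kJ+\eta\,C^{\top}C)\xi\big|\leq\big(\mu/2+O(\tau)\big)|\xi||\xi'| .
$$
For $\tau$ small enough, Lemma \ref{reduced} forces $\xi=0$. Then $\zeta=0$ by (\ref{e3}). The last assertion follows from Lemma \ref{robinson}.
\end{proof}

Let $W=G^{\top}(Q+\tau^{-6}G)+I$ be the lower right block of $M$. Above a vertex of $B$ there are faces with direction $\{0\}\times\R^E$ for every $E$. Theorem \ref{coherent} thus shows that $W$ is a $P$-matrix. This gives the error estimate.

\begin{prop}\label{error}
Let $\tau$ be small enough and $\phi$ admissible. If $(x,u)$ solves ${\rm AVI}(K_\phi,M,q)$, then $u=u(x)$ and $x$ is an $\varepsilon_0$-solution of $(f,B)$. In particular, $\|X_0-v_T\|_\infty\leq\frac18$.
\end{prop}

\begin{proof}
Varying $u$ alone, we see that $u-u(x)$ solves the LCP on the orthant with matrix $W$ and right-hand side $\lambda=Wu(x)+\gamma\mathbf1$. By (\ref{approx}),
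$$
\lambda=G^{\top}f(x)+\gamma\mathbf1+u(x)+O(\tau).
$$
As $u_j(x)\geq\frac12$, we have $\lambda\geq0$ and $\lambda=O(1)$. So $0$ is the unique solution of this LCP. Hence $u=u(x)$ and $o=f(x)+O(\tau)$.

Next, $x$ minimizes over $B$ the convex function $x'\mapsto(o+\eta C^{\top}Cx)^{\top}x'+\lambda^{\top}u(x')$. For some choice of the subgradients in $P$, therefore,
$$
o+\eta\,C^{\top}Cx+P^{\top}\lambda\in-N_B(x).
$$
The left-hand side differs from $f(x)$ by at most $\varepsilon_0/2+O(\tau)\leq\varepsilon_0$. We conclude by Proposition \ref{quintic}.
\end{proof}

\section{Complexity results}

\begin{Th}\label{main}
Under $(H0)$ and the promise $(H1)$, computing the solution of (\ref{lcp}) is polynomial-time equivalent to the line problem. It is therefore PromiseUEOPL-complete.
\end{Th}

\begin{proof}
We first reduce the line problem to (\ref{lcp}). Let $K=K_\phi$ with the polygon of the second example, and let $M,q$ be given by (\ref{affine}). Let $\K$ be the closure of the cone generated by $\{1\}\times K$. Homogenizing the linear system which describes $K$ gives a description of $\K$ as in $(H0)$. Put
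$$
\hat M=\begin{pmatrix}\Omega&0\\q&M\end{pmatrix},\qquad\hat q=\begin{pmatrix}-1\\0\end{pmatrix}.
$$
The recession cone of $K$ is $\{0\}\times\R^N_+$. So on a face of $\K$ where the first coordinate vanishes, the determinant of $\hat M$ is a principal minor of $W$, which is positive. Any other face spans $\R(1,v)+\{0\}\times\mathcal T$, where $\mathcal T$ is the direction of a face of $K$ and $v=O(1)$ is a vertex of that face. In the basis formed by $(1,v)$ and an orthonormal basis of $\mathcal T$, the bilinear form of $\hat M$ has the determinant
$$
\Omega\det M|_{\mathcal T}+O(1).
$$
The space $\mathcal T$ is defined by rational equations of polynomial size. Hence $\det M|_{\mathcal T}=\det(M\Pi_{\mathcal T}+I-\Pi_{\mathcal T})$ is a rational number of polynomial size, and it is positive by Theorem \ref{coherent}. For $\Omega$ large enough, Lemma \ref{robinson} gives $(H1)$.

Let $v$ solve ${\rm AVI}(K,M,q)$ and put $F=Mv+q$. By Proposition \ref{error}, $v=O(1)$, so $t=1/(\Omega+v^{\top}F)$ is positive for $\Omega$ large enough. For $z=t(1,v)$ we have
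$$
\hat Mz+\hat q=t(-v^{\top}F,\,F).
$$
The scalar product of this vector with $(1,v')$ is $tF^{\top}(v'-v)$, which is nonnegative for $v'\in K$ and zero for $v'=v$. So $z$ is the solution of the LCP over $\K$ with data $\hat M,\hat q$. From $z$ we recover $v$, and then $v_T$ by rounding the block $X_0$.

For the converse we follow a piecewise linear path, as in \cite{CF} and, for the orthant, in \cite{FGMS}. Consider any instance in $\R^n$ satisfying $(H0)$ and $(H1)$. Let $\Pi_\K$ be the projection on $\K$ and
$$
\NN(z)=M\Pi_\K(z)+z-\Pi_\K(z).
$$
By $(H1)$, $\NN$ is a bijection, and the solution of (\ref{lcp}) is $\Pi_\K(\NN^{-1}(-q))$. Both $\Pi_\K$ and $\NN$ can be evaluated exactly in polynomial time \cite{KTK}. The \emph{cells}, that is, the sums of a face of $\K$ and its normal cone, form a polyhedral subdivision of $\R^n$, and $\NN$ is linear and nonsingular on each of them \cite{Rob}. By \cite[Theorem 10.2]{Sch}, these matrices have polynomial size, and the cells and their images are defined by inequalities which each have polynomial size. So $\NN$ and $\NN^{-1}$ are $L$-Lipschitz for a constant $L\geq1$.

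Given a rational $z$, we can find the matrix of a cell containing it. Indeed, for $\epsilon$ small enough, $z+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ is interior to such a cell, and difference quotients with a smaller step give the matrix.

The points which belong to the images of three cells lie in subspaces of codimension two and of polynomial size. Each of these subspaces is contained, together with $q$, in a linear hyperplane of polynomial size. For $z^0=(\epsilon,\dots,\epsilon^n)$ with $\epsilon$ small enough, $\NN(z^0)$ avoids all these hyperplanes. Therefore no point
$$
b(t)=(1-t)\NN(z^0)-tq,\qquad0\leq t<1,
$$
belongs to three images. Each image contains $b(t)$ for $t$ in a closed subinterval of $[0,1]$, possibly empty, with rational endpoints of polynomial size. Choose $t^*<1$ larger than all endpoints other than $1$. Then every image containing $b(t^*)$ contains $-q$.

For three distinct cells, the least radius of a cube which is centred on $b([0,t^*])$ and meets their three images is the value of a linear program. This value is attained and positive, so it is bounded below by a constant. Hence there is a constant $\delta$ such that no ball of radius $\delta$ centred on $b([0,t^*])$ meets three images.

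Take $T=2^d-1$ so large that the points $b^i=b(it^*/T)$ satisfy $L^2|b^{i+1}-b^i|\leq\delta$. The points $z^i=\NN^{-1}(b^i)$ are rational, of polynomial size. Written in lowest terms, they form our line. The circuit $V$ checks the encoding and the equation $\NN(z)=b^i$.

The circuit $S$ finds the matrix $J$ of a cell containing $z^i$ and computes $z'=J^{-1}b^{i+1}$. If $\NN(z')=b^{i+1}$, it returns $z'$. Otherwise neither $z'$ nor $z^{i+1}$ lies in that cell. Both $\NN(z')$ and $b^{i+1}$ are within $\delta$ of $b^i$, so $z'$ and $z^{i+1}$ lie in the only other cell whose image meets this ball. The circuit finds its matrix $J'$ from $z'$, and returns $J'^{-1}b^{i+1}$.

Finally, if $J$ is the matrix of a cell containing $z^T$, then $\NN^{-1}(-q)=-J^{-1}q$ by the choice of $t^*$. This gives the exact solution of (\ref{lcp}).
\end{proof}

With the hyperbola of the first example, no auxiliary variable is needed.

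\begin{Th}\label{hyper}
Consider rational problems ${\rm AVI}(K,M,q)$ where
$$
K=\{(x,u):\ x\in B,\ u_j\,l_j(x)\geq1,\ j=1,\dots,N\},
$$
$B$ is a box and the $l_j$ are affine and positive on $B$. Under the promise that there is exactly one solution for every right-hand side, finding a point within $\frac14$ of the solution in the maximum norm is PromiseUEOPL-hard.
\end{Th}

\begin{proof}
Take $K=K_{\phi_0}$ and the map (\ref{affine}). By Proposition \ref{error}, such a point gives $v_T$ by rounding. It remains to check the promise. Let $q'$ be arbitrary and write $M(x,u)+q'=(F,\lambda)$. For any admissible $\phi$, a point $(x,u)\in K_\phi$ is a solution if and only if
\begin{equation}\label{kkt}
\lambda\geq0,\qquad\lambda^{\top}(u-u(x))=0,\qquad F+P^{\top}\lambda\in-N_B(x)
\end{equation}
for some choice of the subgradients in $P$.

Let $\phi=\phi_0$. Since $W$ is a $P$-matrix, the first two conditions determine $u\geq u(x)$ as a continuous function of $x$. The third one is then a variational inequality for a continuous map on the compact box $B$, so it has a solution.

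Suppose that there are two solutions. Let $\phi$ be the maximum of the tangents to $\phi_0$ at the points of a finite grid which contains the numbers $\tau c_j^{\top}x$ of both solutions. If the grid is fine enough, $\phi$ is admissible. At these numbers, $\phi=\phi_0$ and $\phi_0'\in\partial\phi$. So both points satisfy (\ref{kkt}) for $\phi$, and they coincide by Theorem \ref{coherent}.
\end{proof}

\begin{rem}
Under the cryptographic assumptions recalled in the introduction, neither class of problems has a polynomial-time algorithm. This applies in particular to smoothing methods, whatever the function $\theta$ and the rule for updating $r$.
\end{rem}

\begin{rem}
Theorem \ref{main} does not settle the $P$-matrix LCP, nor the case of a cone given by an explicit list of facets. Our polygon has exponentially many edges, and its short description uses auxiliary variables. If these became part of the unknown $z$, new faces would appear, and Theorem \ref{coherent} says nothing about them.
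\end{rem}

\end{document}
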